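# Calibrating Clusterable Subpopulations at the Price of a Single Component

Claude

*Autonomous unpublished manuscript*

## Abstract

When a population is a mixture, one may ask that predictions be calibrated on each of its unknown components. For mixtures of $k$ members of a $d$-dimensional exponential family, Dai, Haghtalab and Zhao obtained online calibration error $\tilde O(\sqrt{Tdk})$, whether individuals are assigned to their likeliest component or shared among components by posterior probability. Must each component pay for the parameters of all the others? We show that the answer depends on the assignment rule. For posterior (likelihood) assignment, we achieve error $O(\sqrt{Td}+dk\log^2k)$, so the number of components disappears from the leading term. For balanced mixtures, that term falls to $\sqrt{Td\log k/k}$. For hard (discriminant) assignment, the same algorithm achieves $O(\sqrt{Tdk\log k})$. The guarantees need no separation or parameter bounds, do not depend on the number of calibration buckets, and allow adversarial labels. For any fixed number of buckets, we prove that the two worst-case rates are optimal up to factors polylogarithmic in $dk$, even with i.i.d. labels.

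## 1 Introduction

A forecaster can be unbiased on a population and still be systematically wrong about a part of it. Multi-group guarantees rule this out for a chosen collection of groups. Dai, Haghtalab and Zhao [DHZ25] proposed letting the population determine that collection: features come from a mixture, and the groups are its components. They introduced *discriminant calibration error* (DCE), which charges each prediction to the likeliest component, and *likelihood calibration error* (LCE), which splits the charge by posterior probability.

Their main result (Theorem 4.1 of the arXiv version) treats $k$ exponential family components with a $d$-dimensional sufficient statistic. With $T$ rounds and buckets of width $1/\lambda$, it gives, with probability $1-\delta$,

$$\mathbf{DCE}=O\Big(\sqrt{T\big(dk\log T\log k+\log\tfrac\lambda\delta\big)}\Big),\qquad \mathbf{LCE}=O\Big(\sqrt{T\big(dk\log T\log^2(dk)+\log\tfrac\lambda\delta\big)}\Big).\tag{1}$$

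To our knowledge, these remain the best bounds for the problem. Both charge every group for all $dk$ parameters of the mixture. Is that necessary?

### 1.1 What unlabeled data reveal about a subpopulation

Without separation, the components of a mixture can be very hard to estimate, and they need not be identifiable. The *density* $f=\sum_g w_gf_g$, however, can be estimated regardless. This matters because the posterior probability of group $g$ is $w_gf_g/f$. Its numerator has only $d+1$ parameters, and the other components enter only through $f$.

Hard assignments have no such form. Nearly identical mixture densities can induce entirely different partitions of the domain. We show that this difference leads to different minimax rates.

### 1.2 Our approach

We estimate the denominator and calibrate against every possible numerator. A direct analysis of this plan recovers only $\tilde O(\sqrt{Tdk})$, because of the error in the estimated density. We therefore also calibrate against every possible value of that error. Our contributions are as follows.

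**1) Paying quadratically for approximate groups.** Suppose a group from a large class is within $L_2$ distance $\varepsilon$ of a much smaller class. We show that its calibration error over $n$ rounds is that of the small class, plus $O(n\varepsilon^2)$, plus the entropy of the large class (Theorem 4.3). The triangle inequality would give $n\varepsilon$.

**2) Faster rates for mixtures.** One algorithm removes $k$ from the leading term of LCE, and removes $\log T$ and $\log\lambda$ from both bounds in (1) (Theorem 4.1).

**3) Lower bounds that separate the two errors.** Both terms of the LCE bound are needed, and DCE cannot be freed of $k$ (Theorem 5.1).

For constant $\delta$ and $\lambda$, the results are as follows, up to constant factors.

| | LCE | DCE |
|---|---|---|
| Upper bound of [DHZ25] | $\sqrt{Tdk\log T}\,\log(dk)$ | $\sqrt{Tdk\log T\log k}$ |
| **Our upper bound** | $\sqrt{Td}+dk\log^2k$ | $\sqrt{Tdk\log k}$ |
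| Our lower bound, adaptive labels | $\sqrt{Td}+dk/\log(dk)$ | $\sqrt{Tdk\log k}$ |
| Our lower bound, i.i.d. labels | $\sqrt{Td/\log d}+dk/\log(dk)$ | $\sqrt{Tdk\log k/\log(dk)}$ |

### 1.3 Related work

**Multicalibration.** We take from [DHZ25] the model, the use of empirical covers, and the role of the pseudodimension of likelihood ratios. Multicalibration originates in [HKRR18]. Online algorithms appear in [GJNPR22, HJZ23], and bounds that scale with a group's frequency appear in [NRRX23]. The lower bounds of [CLNR26] concern a different measure, which sums errors over all predicted values. Calibration against density ratios is used for covariate shift in [KKGKR22].

**Online learning.** Our forecaster is an instance of defensive forecasting [VTS05, CKZV10]. It uses the potential of [Pin94] and the two-point randomization of [Fos99]. Rebuilding covers in epochs follows [LM09], and chaining for online prediction goes back to [CL99]. Rademacher rates for regret with i.i.d. features and adversarial labels appear in [RST11].

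**Density and functional estimation.** Hellinger rates under VC-type assumptions are known [BBS17, Lec23, CL26]. We include a short proof of the one we need and claim no novelty for it. The second-order role of the density error is reminiscent of doubly robust estimation [RRZ94]. Our lower bound on the additive term adapts moment matching as used for support size [WY19] and off-policy evaluation [MZJW22].

## 2 Preliminaries

**The generative model.** Let $\mathcal F$ be an exponential family on $\mathcal X$ with sufficient statistic $\Phi:\mathcal X\to\mathbb R^d$, $d\ge1$. We absorb the carrier into the base measure, so its densities $f_\theta\propto e^{\langle\theta,\Phi\rangle}$ are positive. Fix $k\ge2$, and let $\mathcal M$ be the set of mixtures of at most $k$ members of $\mathcal F$. Features are drawn i.i.d. from an unknown $f=\sum_gw_gf_g\in\mathcal M$ with all $w_g>0$. The soft and hard memberships of group $g$ are

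$$r_g=\frac{w_gf_g}{f},\qquad \chi_g(x)=\mathbf 1\big[g=\arg\max_j r_j(x)\big],$$

with ties going to the smallest index.

**Online prediction.** In each of $T\ge2$ rounds, the learner sees $x_t$, draws a prediction $\hat y_t\in[0,1]$, and then sees $y_t\in\{0,1\}$. Labels are *i.i.d.* if $y_t$ follows a fixed conditional law given $x_t$, as in [DHZ25]. They are *adaptive* if $y_t$ may depend on the mixture, the past, and $x_t$, though not on the current draw of $\hat y_t$.

### 2.1 Calibration on subpopulations

Let $\lambda$ be a positive integer. For $v\in\{0,1/\lambda,\dots,1\}$, bucket $v$ is $[v-\frac1{2\lambda},v+\frac1{2\lambda})$. Our algorithm never predicts an endpoint, so its guarantees also hold for closed buckets. Let $\ell(\hat y,y)\in\mathbb R^{\lambda+1}$ equal $\hat y-y$ in the coordinate of the bucket of $\hat y$, and zero elsewhere. For a function $\phi$ and a set of rounds $I$, write

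$$S_I(\phi)=\sum_{t\in I}\phi(x_t)\,\ell(\hat y_t,y_t),\qquad S(\phi)=S_{[T]}(\phi).$$

**Definition 2.1** ([DHZ25]). $\mathbf{DCE}=\max_g\|S(\chi_g)\|_\infty$ and $\mathbf{LCE}=\max_g\|S(r_g)\|_\infty$.

### 2.2 Additional notation

We write $\lesssim$ for inequality up to an absolute constant, $Pu$ for the mean of $u$ under the feature distribution, and $P_nu$ for its mean on a sample of size $n$. We make the usual measurability assumptions on suprema and selections.

Let $N(\varepsilon,\mathcal U)$ be the supremum, over finitely supported distributions $Q$, of the size of a smallest $\varepsilon$-cover of $\mathcal U$ in $L_1(Q)$ with centers in $\mathcal U$. The class has *type* $(V,A)$ if $N(\varepsilon,\mathcal U)\le(A/\varepsilon)^V$ for all $\varepsilon\in(0,1]$.

The ratio class $\mathcal H=\{cf'/f'':c>0,\ f',f''\in\mathcal F\}$ consists of exponentials of affine functions of $\Phi$. Its pseudodimension is therefore at most $D:=d+1$. Our upper bounds use only this property and the positivity of the densities.

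For a class $\mathcal K$ of positive functions and a positive function $q$, define

$$\mathcal R(\mathcal K)=\Big\{\frac1{1+h_1+\dots+h_k}:h_j\in\mathcal K\cup\{0\}\Big\},\qquad \mathcal S_q=\big\{\min(1,cf'/q):c>0,\ f'\in\mathcal F\big\}.$$

Let $\mathcal C$ consist of all products of $k$ indicators of the form $\mathbf 1[h<1]$ or $\mathbf 1[h\le1]$ with $h\in\mathcal H$. Then $\mathcal G:=\mathcal R(\mathcal H)\cup\mathcal C$ contains every $r_g$ and every $\chi_g$.

The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *If $\mathcal K$ has pseudodimension at most $D$, then $\mathcal R(\mathcal K)$ has type $(Dk,60k)$. The class $\mathcal G$ has type $(Dk,120k)$. For each positive $q$, the class $\mathcal H_q=\{cf'/q:c>0,\ f'\in\mathcal F\}$ has pseudodimension at most $D$, and $\mathcal S_q$ has type $(D,30)$.*

**Lemma 2.3.** *Let $\mathcal U$ be a class of $[-1,1]$-valued functions with $N(\Gamma/n,\mathcal U)\le e^\Gamma$. With probability at least $1-2e^{-\Gamma}$, every $u\in\mathcal U$ satisfies*
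$$|Pu-P_nu|\le\tfrac12Pu^2+20\Gamma/n.$$

Given $n\ge Dk$ and $\xi>0$, we will always take

$$B=(120n/D)^{Dk},\qquad \Gamma=4\log B+\xi,\qquad \rho=\Gamma/n.\tag{2}$$

Note that $\rho\ge4Dk/n$. A class of type $(Dk,120k)$ has covers of size at most $B$ at every scale $\varepsilon\ge Dk/n$.

## 3 A first attempt: Plugging in an estimated density

We first show that unlabeled data place every $r_g$ near a known class of dimension $D$. For $q,q'\in\mathcal M$, let $\psi_{q,q'}=(q-q')/(q+q')$. Call $q$ *plausible* for a sample of size $n$ if

$$\Big|P_n\psi_{q,q'}-\int q\,\psi_{q,q'}\Big|\le\frac12\int q\,\psi_{q,q'}^2+20\rho\qquad\text{for all }q'\in\mathcal M.$$

**Proposition 3.1.** *With probability at least $1-2e^{-\xi}$, a plausible mixture exists, and for every plausible $q$ and every group $g$, the function $s_g=\min(1,w_gf_g/q)\in\mathcal S_q$ satisfies*
$$P(r_g-s_g)^2\le160\rho.$$

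*Proof.* We have $\psi_{f,q'}=2/(1+q'/f)-1\in2\mathcal R(\mathcal H_f)-1$. By Lemma 2.2, this class has $\rho$-covers of size at most $B$. Lemma 2.3 shows that $f$ is plausible with the stated probability.

Suppose $q$ is also plausible. Put $\psi=\psi_{f,q}=-\psi_{q,f}$ and $\Delta=\int(f-q)^2/(f+q)$. Adding the two plausibility conditions gives

$$\Delta=\int(f-q)\psi\le\frac12\int(f+q)\psi^2+40\rho=\frac\Delta2+40\rho.$$

Hence $\Delta\le80\rho$.

Where $q\ge f$, we have $r_g-s_g=r_g(1-f/q)$. Where $q<f$, we have $s_g\ge r_g\ge s_gq/f$. In both cases $|r_g-s_g|\le|f-q|/\max(f,q)$. Therefore

$$P(r_g-s_g)^2\le\int\frac{(f-q)^2}{\max(f,q)}\le2\Delta.\qquad\square$$

**Remark 3.2.** One could now calibrate against $\mathcal S_q$ for $n$ rounds and bound the effect of replacing $r_g$ by $s_g$ with the triangle inequality. That bound is about $nP|r_g-s_g|\le\sqrt{160n\Gamma}=\tilde O(\sqrt{ndk})$, so the factor $k$ returns. The next section reduces this cost to $O(\Gamma)$.

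## 4 Improved bounds: Calibrating against the estimation error

The difference $r_g-s_g$ is unknown. However, it has second moment $O(\Gamma/n)$ and lies in a class of entropy $O(\Gamma)$. A forecaster sensitive to second moments can therefore hold its calibration error to $O(\Gamma)$. Section 4.1 gives such a forecaster, Section 4.2 chooses the functions it calibrates against, and Section 4.3 assembles the algorithm. The result is our main theorem.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $L=\log(e/\delta)$. For every $f\in\mathcal M$ and every adaptive label rule, Algorithm 1 satisfies all of the following with probability at least $1-\delta$.*

*(a)* $\displaystyle\mathbf{LCE}\le\max_g\|S(r_g)\|_2\lesssim\sqrt{T(d+L)}+dk\log^2k.$

*(b) For each group $g$,*
$$\|S(r_g)\|_2\lesssim\sqrt{Tw_g\big(d\log(e/w_g)+L\big)}+(dk\log T+L)\log T.$$

*(c)* $\displaystyle\max(\mathbf{DCE},\mathbf{LCE})\le\sup_{\gamma\in\mathcal G}\|S(\gamma)\|_2\lesssim\sqrt{T(dk\log k+L)}.$

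*The bound on the supremum in (c) holds for i.i.d. features from any distribution, in $\mathcal M$ or not.*

### 4.1 Second-moment tests as a tool for bounding calibration error

A *test* is a triple $(\phi,\eta,K)$ with $\phi:\mathcal X\to[-1,1]$, $\eta\in(0,\frac12]$ and $K>0$. Its *weight* is $e^{-K}$. A block $I$ of consecutive rounds *passes* the test if

$$\|S_I(\phi)\|_2\le\eta\sum_{t\in I}\phi(x_t)^2+\frac K\eta.\tag{3}$$

**Lemma 4.2.** *For any block and any finite family of tests of total weight $W_0$, there is a forecaster that passes all the tests with probability at least $1-4W_0$, for arbitrary features and adaptive labels.*

*Proof.* Let $\Psi(z)=\cosh\|z\|_2$. Its gradient has norm at most $\Psi(z)$. Its Hessian has eigenvalues $\cosh\|z\|_2$ and $\sinh\|z\|_2/\|z\|_2$, both at most $\Psi(z)$. Also $\Psi(z+u)\le e^{\|u\|_2}\Psi(z)$. By Taylor's theorem,

$$\Psi(z+u)\le\Psi(z)(1+\|u\|_2^2)+\langle\nabla\Psi(z),u\rangle\qquad\text{when }\|u\|_2\le\tfrac12.\tag{4}$$

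Number the rounds of the block from $1$, and define

$$W_t=\sum_{(\phi,\eta,K)}\Psi\big(\eta S_{[t]}(\phi)\big)\exp\Big(-K-\eta^2\sum_{s\le t}\phi(x_s)^2\Big).$$

Apply (4) with $u=\eta\phi(x_t)\ell(\hat y_t,y_t)$, and use $1+\|u\|_2^2\le e^{\eta^2\phi(x_t)^2}$. This gives $W_t\le W_{t-1}+\langle a_t,\ell(\hat y_t,y_t)\rangle$, where

$$a_t=\sum_{(\phi,\eta,K)}\eta\phi(x_t)\,\nabla\Psi\big(\eta S_{[t-1]}(\phi)\big)\exp\Big(-K-\eta^2\sum_{s\le t}\phi(x_s)^2\Big).$$

The vector $a_t$ is known once $x_t$ is seen, and $\|a_t\|_2\le W_{t-1}/2$. Let $\alpha(p)$ be its coordinate at the bucket of $p$, so that $\langle a_t,\ell(p,y)\rangle=\alpha(p)(p-y)$.

Fix an odd integer $M\ge|I|$. No multiple of $1/M$ is a bucket endpoint. The forecaster acts as follows.

- If $\alpha(0)\ge0$, it predicts $0$.
- Otherwise, if $\alpha(1)\le0$, it predicts $1$.
- Otherwise, there are consecutive multiples $p<p'$ of $1/M$ with $\alpha(p)<0\le\alpha(p')$. It randomizes between them so that $\mathbb E\,\alpha(\hat y_t)=0$.

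In the first two cases, $\alpha(\hat y_t)(\hat y_t-y)\le0$ for both labels $y$. In the third,

$$\mathbb E\,\alpha(\hat y_t)(\hat y_t-y)=\mathbb E\,\alpha(\hat y_t)(\hat y_t-p)\le\frac{W_{t-1}}{2M}.$$

Thus $\mathbb EW_{|I|}\le e^{1/2}W_0\le2W_0$. Since $\cosh z\ge e^z/2$, a test that violates (3) contributes more than $1/2$ to $W_{|I|}$. Markov's inequality finishes the proof. $\square$

### 4.2 Calibration for groups close to a small class

Let $\mathcal S$ be a class of $[0,1]$-valued functions of type $(V,A)$, with $1\le V\le Dk$ and $30\le A\le120k$. Use the parameters (2), and suppose $\rho\le\frac12$. Let $J\ge1$ be the integer with $\rho/2<2^{-J}\le\rho$.

Given a sample of size $n$, choose smallest covers in $L_1(P_n)$: a $2^{-j}$-cover $\mathcal S^{j}$ of $\mathcal S$ for each $0\le j\le J$, and a $\rho$-cover $\mathcal G'$ of $\mathcal G$. The family $\mathcal T(\mathcal S)$ contains two kinds of tests.

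- *Chain tests* are $(a-b,\eta_j,K_j)$ for $1\le j\le J$, $a\in\mathcal S^j$ and $b\in\mathcal S^{j-1}\cup\{0\}$, where
$$K_j=4V\log(2^jA)+\xi,\qquad \eta_j=\tfrac13\sqrt{2^jK_j/n}.$$
- *Correction tests* are $(a-b,\frac12,\Gamma)$ for $a\in\mathcal G'$ and $b\in\mathcal S^J\cup\{0\}$.

Since $2^j<2/\rho\le n/(Dk)$, we have $K_j\le\Gamma$ and $\eta_j\le\sqrt2/3<\frac12$. So these are valid tests.

There are at most $(2^jA)^{2V}$ chain tests at level $j$, with total weight at most $2^{-j}e^{-\xi}$. There are at most $B(B+1)$ correction tests, with total weight at most $e^{-\xi}$. Hence $\mathcal T(\mathcal S)$ has weight at most $2e^{-\xi}$.

**Theorem 4.3.** *Let the features be i.i.d. from any distribution, and let $I$ be a block of at most $2n$ rounds after the sample. There is an event, depending only on the features and of probability at least $1-6e^{-\xi}$, on which the following holds. If $I$ passes $\mathcal T(\mathcal S)$, then for all $\gamma\in\mathcal G$, $s\in\mathcal S$ and $w\in(0,1]$ with $P\gamma\le w$,*

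$$\|S_I(\gamma)\|_2\lesssim\sqrt{nw\big(V\log(A/w)+\xi\big)}+nP(\gamma-s)^2+\Gamma.$$

*Proof.* Let $\mathcal U$ consist of the functions $|a-b|$ and $(a-b)^2$ with $a,b\in\mathcal G\cup\mathcal S\cup\{0\}$. Covering $\mathcal G$ and $\mathcal S$ at scale $\rho/4$ gives

$$N(\rho,\mathcal U)\le2(2B+1)^2\le B^4\le e^\Gamma.$$

Pad $I$ to length $2n$ with independent features. Apply Lemma 2.3 to the sample and to each half of the padded block. Since $0\le u^2\le u$, with probability at least $1-6e^{-\xi}$ all $u\in\mathcal U$ satisfy

$$Pu\le2P_nu+40\rho,\qquad\sum_{t\in I}u(x_t)\le3nPu+40\Gamma.\tag{5}$$

Assume (5), and put $\beta=P(\gamma-s)^2$. Let $\gamma'\in\mathcal G'$ and $s^j\in\mathcal S^j$ be the cover elements nearest to $\gamma$ and $s$. By (5),

$$P|\gamma-\gamma'|\le42\rho,\qquad P|s-s^j|\le82\cdot2^{-j},\qquad\|S_I(\gamma-\gamma')\|_2\le\sum_{t\in I}|\gamma-\gamma'|(x_t)\lesssim\Gamma.$$

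It remains to bound $\|S_I(\gamma')\|_2$. If $w\le\rho$, then $P(\gamma')^2\lesssim\rho$. The correction test for $\gamma'-0$ and (5) then give $\|S_I(\gamma')\|_2\lesssim\Gamma$.

If $w>\rho$, let $i$ be the least positive integer with $2^{-i}\le w$. Then $i\le J$ and $w\le2^{1-i}$. Decompose

$$\gamma'=s^i+\sum_{j=i+1}^J(s^j-s^{j-1})+(\gamma'-s^J).$$

Every summand has its own test. By the triangle inequality in $L_2(P)$,

$$P(s^i)^2\lesssim2^{-i}+\beta,\qquad P(s^j-s^{j-1})^2\lesssim2^{-j},\qquad P(\gamma'-s^J)^2\lesssim\rho+\beta.$$

By (5) and $\Gamma\le2n2^{-j}$, the corresponding sums of squares over $I$ are at most a constant times $n$ times these bounds. Inserting them into (3) gives

$$\|S_I(\gamma')\|_2\lesssim\sum_{j=i}^J\sqrt{n2^{-j}K_j}+n\beta+\Gamma.$$

Finally, $K_{i+l}\le(1+l)K_i$, so the sum is $O(\sqrt{n2^{-i}K_i})$. The claim follows because $2^{-i}K_i\lesssim w(V\log(A/w)+\xi)$. $\square$

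### 4.3 Concrete bounds for exponential family mixtures

> **Algorithm 1: Estimate, cover and correct**
>
> Predict $0$ for the first $2Dk$ rounds. For each $n=Dk,2Dk,4Dk,\dots$ with $2n<T$, let $I_n=\{2n+1,\dots,\min(4n,T)\}$ and $\xi_n=\log\frac{30T}{n\delta}$, and define $\Gamma_n$ by (2).
>
> If $n<2\Gamma_n$, predict $0$ throughout $I_n$. Otherwise:
>
> 1. Choose a mixture $q$ that is plausible for $x_1,\dots,x_n$, or any mixture if none is.
> 2. Build $\mathcal T(\mathcal S_q)$ and $\mathcal T(\mathcal G)$ from $x_{n+1},\dots,x_{2n}$.
> 3. On $I_n$, run the forecaster of Lemma 4.2 with both families of tests.

*Proof of Theorem 4.1.* Consider a block with $n\ge2\Gamma_n$. Proposition 3.1 fails with probability at most $2e^{-\xi_n}$. Conditionally on $x_1,\dots,x_n$, the two applications of Theorem 4.3 fail with total probability at most $12e^{-\xi_n}$. Some test fails with probability at most $16e^{-\xi_n}$. The values of $n$ sum to less than $T$, so the overall failure probability is at most $\sum_n30e^{-\xi_n}\le\delta$. Assume nothing fails.

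Apply Theorem 4.3 with $\mathcal S=\mathcal S_q$, $\gamma=r_g$, $s=s_g$ and $w=Pr_g=w_g$. Here $nP(r_g-s_g)^2\le160\Gamma_n$. Apply it again with $\mathcal S=\mathcal G$, $s=\gamma$ and $w=1$. Since the error on $I_n$ never exceeds $2n$, we obtain

$$\|S_{I_n}(r_g)\|_2\lesssim\sqrt{nw_g\big(D\log(e/w_g)+\xi_n\big)}+\min(n,\Gamma_n),\tag{6}$$

$$\sup_{\gamma\in\mathcal G}\|S_{I_n}(\gamma)\|_2\lesssim\sqrt{n(Dk\log k+\xi_n)}+\min(n,\Gamma_n).\tag{7}$$

Both inequalities hold trivially when $n<2\Gamma_n$. The initial rounds contribute at most $\min(T,2Dk)$. Because $n$ doubles,

$$\sum_n\sqrt n\lesssim\sqrt T,\qquad\sum_n\sqrt{n\xi_n}\lesssim\sqrt{TL}.\tag{8}$$

*Parts (a) and (b).* Let $H=\log(e+T/D)$. There are $O(H)$ blocks. In each, $\Gamma_n-\xi_n\lesssim DkH$ and $\xi_n\lesssim L+H$. Using also $\min(n,\xi_n)\le\sqrt{n\xi_n}$, we get

$$\sum_n\min(n,\Gamma_n)\lesssim DkH^2+\min\big(\sqrt{TL},\,LH\big).$$

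Summing (6) now proves (b).

For (a), note that $w_g\log(e/w_g)\le1$, so it remains to bound $DkH^2$. Put $z=\max\{1,T/(Dk^2)\}$. Then $H\lesssim\log k+\log z$ and $\log^2z\lesssim\sqrt z$. Hence

$$DkH^2\lesssim Dk\log^2k+Dk\sqrt z\lesssim Dk\log^2k+\sqrt{TD}.$$

*Part (c).* Write $\Gamma_n=4Dk\log(120k)+4Dk\log\frac n{Dk}+\xi_n$. The middle term is at most $4\sqrt{nDk}$. Applying $\min(n,a)\le\sqrt{na}$ to the other two terms shows that

$$\min(n,\Gamma_n)\lesssim\sqrt{n(Dk\log k+\xi_n)}.$$

Now sum (7) using (8), and note that $\min(T,2Dk)\le\sqrt{2TDk}$. This part does not use Proposition 3.1, so it holds for any feature distribution. $\square$

**Corollary 4.4.** *For a mixture of $k$ Gaussians in $\mathbb R^p$ with arbitrary weights, means and nonsingular covariances, with probability at least $1-\delta$,*
$$\mathbf{LCE}\lesssim\sqrt{T(p^2+L)}+p^2k\log^2k.$$
*For isotropic components, $p^2$ may be replaced by $p$. For any exponential family, if all weights are $O(1/k)$, then with the same probability*
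$$\mathbf{LCE}\lesssim\sqrt{T(d\log k+L)/k}+(dk\log T+L)\log T.$$

*Proof.* Use (a) with $d=p(p+3)/2$ or $d=p+1$. The last claim follows from (b). $\square$

**Overstating the number of groups.** Algorithm 1 needs only an upper bound $k$ on the number of components. Any such bound with $k\log^2k\le\sqrt{T/d}$ gives, in (a), the same order of error as $k=2$.

## 5 Lower bounds: A gap between likelihood and discriminant error

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, $k\ge2$ and $T\ge\lambda^4dk\log_2k$. For each inequality below, there is an exponential family with a $d$-dimensional sufficient statistic such that every learner suffers the stated error with probability at least $1/25$, for some $k$-component mixture and some label rule of the stated kind.*

*(a) $\mathbf{LCE}\ge c\sqrt{Td}$ with adaptive labels, and $\mathbf{LCE}\ge c\sqrt{Td/\log d}$ with i.i.d. labels.*

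*(b) $\mathbf{DCE}\ge c\sqrt{Tdk\log k}$ with adaptive labels, and $\mathbf{DCE}\ge c\sqrt{Tdk\log k/\log(dk)}$ with i.i.d. labels.*

*(c) $\mathbf{LCE}\ge c\,dk/(\lambda\log(dk))$ with i.i.d. labels.*

The proof is in Appendix B. A lower bound for multicalibration over $\mathcal G$ would not suffice, because the learner is judged only on the true groups and may learn about them from the features. Parts (a) and (b) therefore hide a group behind an essentially uniform feature distribution. Part (c) shows that small LCE would let the learner estimate a component's mean label more accurately than the data permit.

For fixed $\lambda$ and fixed $\delta<1/25$, the minimax rates over exponential families in this range are thus $\tilde\Theta(\sqrt{Td}+dk)$ for LCE and $\tilde\Theta(\sqrt{Tdk})$ for DCE. The hidden factors are polylogarithmic in $dk$ and do not grow with $T$.

## 6 Discussion

Dai, Haghtalab and Zhao showed that a learner need not recover the clusters in order to be calibrated on them. Our results show that one unsupervised task, density estimation, is nevertheless worth doing. It helps with soft memberships, while in the worst case nothing comparable is possible for hard ones. The optimal errors for the two notions differ by a factor of about $\sqrt k$ for large $T$.

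Several questions remain. With adaptive labels, the $\sqrt T$ terms are tight up to absolute constants, but logarithmic gaps remain for i.i.d. labels and for the additive term. The lower bounds use specially chosen families, so Gaussian mixtures may admit better rates. Finally, like the algorithm of [DHZ25], ours enumerates exponentially large covers, and we make no claim of computational efficiency.

## A Facts and proofs for Section 2

**Fact A.1** ([AB99], Chapter 11). A $D$-dimensional vector space of functions has pseudodimension $D$. Composition with a fixed monotone function does not increase pseudodimension.

**Fact A.2** ([Hau95]; [AB99], Theorem 18.4). A class of $[0,1]$-valued functions with pseudodimension at most $D$ has $\varepsilon$-packing numbers in $L_1(Q)$ at most $e(D+1)(2e/\varepsilon)^D$. A maximal packing is a cover, so the class has type $(D,30)$.

**Fact A.3** ([CMK19], Theorem 1). For $d\ge4$ and $j\ge2$, intersections of $j$ halfspaces in $\mathbb R^d$ shatter a set of $\Omega(dj\log j)$ points.

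*Proof of Lemma 2.2.* For $h,h',z\ge0$,

$$\Big|\frac1{1+z+h}-\frac1{1+z+h'}\Big|\le\Big|\frac1{1+h}-\frac1{1+h'}\Big|.$$

By Facts A.1 and A.2, the class $\{1/(1+h):h\in\mathcal K\cup\{0\}\}$ has an $(\varepsilon/k)$-cover of size at most $(30k/\varepsilon)^D+1\le(60k/\varepsilon)^D$. Replacing $h_1,\dots,h_k$ one at a time gives an $\varepsilon$-cover of $\mathcal R(\mathcal K)$ of size at most $(60k/\varepsilon)^{Dk}$.

The indicators defining $\mathcal C$ have an $(\varepsilon/k)$-cover of size at most $2(30k/\varepsilon)^D$. The same replacement argument shows that $\mathcal C$ has type $(Dk,60k)$. So the union $\mathcal G$ has type $(Dk,120k)$.

Fix $f_0\in\mathcal F$. Then $\mathcal H_q\subseteq(f_0/q)\cdot\mathcal H$. Multiplying by a fixed positive function only rescales the thresholds in the definition of pseudodimension, so $\mathcal H_q$ has pseudodimension at most $D$. Facts A.1 and A.2 give the claim for $\mathcal S_q$. $\square$

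*Proof of Lemma 2.3.* We use offset symmetrization [LRS15]. For $u\in\mathcal U$, let $v=u-u^2/4$. Then

$$(P-P_n)u-\tfrac12Pu^2=(P-P_n)v-\tfrac14(P+P_n)u^2.$$

Let $Z$ be $n$ times the supremum of this quantity over $u$. By Jensen's inequality, $\mathbb Ee^{Z/8}$ can only increase if $P$ on the right is replaced by the empirical measure of an independent sample. The squared terms are then symmetric in the two samples, so we may insert independent uniform signs $\sigma_i$ in the differences. Splitting the supremum and applying Cauchy–Schwarz gives

$$\mathbb Ee^{Z/8}\le\mathbb Ee^{Y/4},\qquad Y=\sup_u\sum_{i=1}^n\Big(\sigma_iv(x_i)-\tfrac14u(x_i)^2\Big).$$

Condition on the sample. Each summand is $2$-Lipschitz in $u(x_i)$, so restricting to a $(\Gamma/n)$-cover lowers $Y$ by at most $2\Gamma$. For fixed $u$, we have $v^2\le2u^2$, and hence

$$\mathbb E_\sigma e^{\sigma v/4-u^2/16}\le e^{v^2/32-u^2/16}\le1.$$

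Therefore $\mathbb Ee^{Z/8}\le e^{\Gamma/2}e^\Gamma$, and $\Pr(Z>20\Gamma)\le e^{-\Gamma}$. Apply the same argument to $-\mathcal U$. $\square$

## B Proofs for Section 5

Throughout, $m$ exceeds a sufficiently large absolute constant. The condition $d\ge d_0$ ensures this in each application.

### B.1 Theorem 5.1(a) and (b)

**Lemma B.1.** *Let the features be uniform on $[m]$, and let $T\ge\lambda^4m$. For every learner, there are a fixed set $E\subseteq[m]$ and an adaptive label rule such that $\|S(\mathbf 1_E)\|_\infty\gtrsim\sqrt{Tm}$ with probability at least $1/20$. The same holds with i.i.d. labels and the bound $\sqrt{Tm/\log m}$.*

*Proof.* Choose a boundary $b\in[\frac14,\frac12]$ between two buckets. Let $p=11$ in the adaptive case and $p=11+\log_2m$ in the i.i.d. case. Put

$$\varepsilon=\frac1{8p}\sqrt{m/T}\le\min\{1/88,\ \lambda^{-2}\}.$$

**The labels.** Draw $a:[m]\to\{0,1\}$ uniformly. Each point $i$ carries a number $\Lambda_i$, initially $1$. The point is *active* while $\Lambda_i<2$, and *frozen* afterwards.

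If $x_t$ is frozen, draw $y_t$ with mean $b$. If it is active, draw $y_t$ with mean $b+\varepsilon a(x_t)$, and multiply $\Lambda_{x_t}$ by

$$1+z_t,\qquad z_t=\frac{\varepsilon(y_t-b)}{b(1-b)}.$$

This factor is the likelihood ratio of mean $b+\varepsilon$ to mean $b$. Since $|z_t|\le4\varepsilon$, we always have $\Lambda_i\le3$. The likelihood of the full transcript depends on $a$ only through $\prod_i\Lambda_i^{a(i)}$. Thus

$$\Pr\big(a(i)=0\mid\text{transcript}\big)=\frac1{1+\Lambda_i}\ge\frac14.\tag{9}$$

**Freezing is rare.** In an active round, the conditional mean of $z_t$ is at most $6\varepsilon^2$, and $|pz_t|\le\frac12$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $(1+z_t)^p$ is at most $1+22p^2\varepsilon^2$. So at the end,

$$\mathbb E\Lambda_i^p\le(1+22p^2\varepsilon^2/m)^T\le2.$$

Each point therefore freezes with probability at most $2^{1-p}$.

The expected number of rounds at frozen points is at most $2^{1-p}T$, so this number exceeds $T/8$ with probability at most $0.01$. The sum $\sum_ta(x_t)$ has mean $T/2$ and variance at most $T^2/(2m)$, so it is below $3T/8$ with probability at most $0.01$. Let $N$ count the active rounds with $a(x_t)=1$. Then $N\ge T/4$ with probability at least $0.98$.

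**One of two sets has large error.** Let $\kappa_t=1$ if $\hat y_t$ lies in one of the two buckets adjacent to $b$, and $\kappa_t=1/\lambda$ otherwise. These weights sum to at most $3$ over all buckets. Let $\sigma_t=1$ if $\hat y_t\ge b$, and $\sigma_t=-1$ otherwise. Both $\kappa_t$ and $\sigma_t$ depend only on the bucket of $\hat y_t$. Define

$$U=\sum_t\kappa_t|\hat y_t-b|,\qquad U_0=\sum_t(1-a(x_t))\,\kappa_t|\hat y_t-b|.$$

By (9), $\mathbb E[U_0\mid\text{transcript}]\ge U/4$. Since $U_0\le U$, it follows that $U_0\ge U/8$ with probability at least $1/7$.

Each prediction outside the two central buckets contributes at least $\lambda^{-2}\ge\varepsilon$ to $U$. Consequently,

$$3\|S(1-a)\|_\infty\ge\sum_t(1-a(x_t))\,\kappa_t\sigma_t(\hat y_t-y_t)=U_0+M_0,$$

$$3\|S(a)\|_\infty\ge\sum_ta(x_t)\,\kappa_t(y_t-\hat y_t)\ge\varepsilon N-2U+M_1.$$

Here $M_0$ and $M_1$ collect the deviations of the labels from their conditional means. In the second line, one copy of $U$ pays for replacing $\hat y_t$ by $b$, and the other for replacing $\kappa_t$ by $1$ in the drift.

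Each $M_j$ is a martingale sum of variance at most $T/4$, so $|M_j|\le5\sqrt T$ with probability at least $0.99$. With probability at least $1/7-0.04>0.102$, we obtain

$$3\|S(a)\|_\infty+48\|S(1-a)\|_\infty\ge\frac{\varepsilon T}4-85\sqrt T\ge\frac{\varepsilon T}8=\frac{\sqrt{Tm}}{64p}.\tag{10}$$

When $p=11+\log_2m$, some point freezes with probability at most $2^{-10}$. Until that happens, the process can be coupled to coincide with i.i.d. labels of mean $b+\varepsilon a(x)$. So in both cases (10) holds with probability at least $0.1$. By averaging, some fixed $a$, together with one of the sets $\{a=1\}$ and $\{a=0\}$, satisfies the lemma. $\square$

*Proof of Theorem 5.1(a).* Let $m=d+1$. The positive distributions on $[m]$ form an exponential family of dimension $d$. Take $E$ and the labels from Lemma B.1, and put $r=\zeta+(1-2\zeta)\mathbf 1_E$ for small $\zeta>0$. Define

$$w_1f_1=\frac rm,\qquad w_jf_j=\frac{1-r}{m(k-1)}\quad(j\ge2).$$

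The mixture is exactly uniform, $r_1=r$, and $\|S(r)-S(\mathbf 1_E)\|_\infty\le\zeta T$. Take $\zeta$ small enough. $\square$

*Proof of Theorem 5.1(b).* There is a set $\mathcal X\subset\mathbb R^d$ of size $m$, with $dk\log k\lesssim m\le dk\log_2k$, that is shattered by intersections of $k-1$ halfspaces. For $k\ge3$ this is Fact A.3, and for $k=2$ take the vertices of a simplex. Use counting measure and $\Phi(x)=x$.

Take $E$ and the labels from Lemma B.1. Choose affine functions $\alpha_2,\dots,\alpha_k$, nonzero at every point of $\mathcal X$, that are all negative exactly on $E$. Put $\alpha_1=0$. Let $w_jf_j(x)\propto e^{\zeta\alpha_j(x)}$, normalized jointly over $j$ and $x$.

For every $\zeta>0$, we have $\chi_1=\mathbf 1_E$. As $\zeta\to0$, the mixture tends to the uniform distribution. For small $\zeta$, the law of the transcript therefore changes by at most $0.01$ in total variation. $\square$

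### B.2 Theorem 5.1(c)

**Lemma B.2.** *For each integer $R\ge1$, there is a random pair $(U,\sigma)\in[1,2R^2]\times\{\pm1\}$ with*
$$\mathbb E\sigma\ge\tfrac1{17},\qquad \mathbb EU\le8(R+1),\qquad \mathbb E[\sigma U^j]=0\quad(1\le j\le R).$$

*Proof.* For $0\le i\le R$, let $u_i=1+i^2$ and $c_i=\prod_{j\ne i}u_j/(u_j-u_i)$. Lagrange interpolation at $0$ gives $\sum_ic_i=1$ and $\sum_ic_iu_i^j=0$ for $1\le j\le R$.

We have $\prod_ju_j\le(R!)^2\sinh(\pi)/\pi\le4(R!)^2$. The product $\prod_{j\ne i}|j^2-i^2|$ equals $(R!)^2$ for $i=0$. For $i\ge1$, it equals $(R-i)!(R+i)!/2\ge(R!)^2/2$. Hence $|c_i|\le8/u_i$ and $1\le\|c\|_1\le17$. Take $(U,\sigma)=(u_i,\operatorname{sgn}c_i)$ with probability $|c_i|/\|c\|_1$. $\square$

*Proof of Theorem 5.1(c).* Let $m=(k-1)\lfloor d/2\rfloor-1$, so that $dk\lesssim m\le T$. Take $\mathcal X=\{0,\dots,m\}$ with counting measure and $\Phi(x)=(x,x^2,\dots,x^d)$. Put $R=\lceil\log_2(100m)\rceil$ and $\tau=1/(24R)$.

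**Step 1: A random instance.** Draw a uniform sign $\omega$ and independent pairs $(U_x,\sigma_x)$, $1\le x\le m$, from Lemma B.2. Set

$$\nu_0=2T,\qquad\nu_x=\tau U_x\ \ (x\ge1),\qquad Z=\sum_x\nu_x,\qquad f=\nu/Z.$$

Labels are deterministic: $y(0)=0$ and $y(x)=(1+\omega\sigma_x)/2$ for $x\ge1$.

The first component is the uniform distribution $f_1\in\mathcal F$, with weight $w=\tau(m+1)/(2Z)$. Then $f-wf_1>0$ everywhere. Step 4 splits this remainder among the other components. Let $r=wf_1/f$, and let $\mu=\frac1{m+1}\sum_xy(x)$ be the mean label of the first component.

Since $\mathbb E\sum_{x\ge1}\nu_x\le m\le T$ and $\mathbb E\sigma_x\ge1/17$, the inequalities of Markov and Hoeffding show that with probability at least $0.98$,

$$wT\ge\frac{\tau m}{204},\qquad\omega\big(\mu-\tfrac12\big)\ge\frac1{40}.\tag{11}$$

**Step 2: The sign is hidden.** Suppose that each point $x$ is observed an independent $\mathrm{Poisson}(\nu_x)$ number of times, and that its label is revealed if it is observed at all. For one point $x\ge1$, the total variation distance between the observations under $\omega=1$ and $\omega=-1$ is

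$$\sum_{j\ge1}\Big|\mathbb E\Big[\sigma e^{-\tau U}\frac{(\tau U)^j}{j!}\Big]\Big|\le\sum_{l>R}\frac{\mathbb E(2\tau U)^l}{l!}\le\sum_{l>R}\frac{(R/6)^l}{l!}\le2^{-R}.$$

The first inequality expands the exponential and drops the terms of degrees $1,\dots,R$, which vanish by Lemma B.2. Given $\omega$, the points are independent, so the total distance is at most $m2^{-R}\le0.01$.

List these observations in random order. Given the instance and their number, they are i.i.d. draws from $f$. There are fewer than $T$ with probability at most $2/T\le0.005$. Hence the learner's $T$-round transcripts under the two signs are within $0.02$ in total variation.

**Step 3: Small error would reveal the sign.** Let $\bar p_t(x)$ be the learner's mean prediction given the past transcript and $x_t=x$. Define

$$\hat\mu=\frac1{T(m+1)}\sum_t\sum_x\bar p_t(x).$$

This is a function of the transcript. By Step 2, $\omega(\hat\mu-\frac12)\le0$ with probability at least $0.49$.

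Since $rf=wf_1$, conditionally on the instance we have

$$\sum_tr(x_t)(\hat y_t-y_t)=wT(\hat\mu-\mu)+M,$$

where $M$ is a martingale sum of variance at most $T\cdot Pr^2\le wT$. So $|M|\le10\sqrt{wT}$ with probability at least $0.99$.

Together with (11), this shows that with probability at least $0.46$, the sum has absolute value at least $wT/40-10\sqrt{wT}\ge wT/80$. The sum is the total of the $\lambda+1$ coordinates of $S(r)$, so on this event

$$\|S(r)\|_\infty\gtrsim\frac m{\lambda\log m}.$$

Fix an instance for which this holds with probability at least $0.46$.

**Step 4: Realizing the instance as a mixture.** Partition $\mathcal X$ into $k-1$ sets of size $\lfloor d/2\rfloor$. For each such set $E$, let $\pi_E$ be the polynomial of degree less than $|E|$ that interpolates $\log(f-wf_1)$ on $E$. The density proportional to

$$\exp\Big(\pi_E(x)-K\prod_{z\in E}(x-z)^2\Big)$$

belongs to $\mathcal F$. As $K\to\infty$, it tends to the normalized restriction of $f-wf_1$ to $E$. Give it weight $\sum_{x\in E}(f-wf_1)(x)$.

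Together with $f_1$, these densities form a $k$-component mixture. Its density tends to $f$, and its first posterior tends to $r$, uniformly on the finite domain. For large $K$, the lower bound of Step 3 therefore holds for this mixture, with half the constant and with probability at least $0.45$. $\square$
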